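# Superlinear Convergence of Newton's Method for Clamped Thin Plate Interpolation between Biharmonic Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best interpolation of scattered planar data by a clamped thin plate that must stay between two obstacles. The data and the boundary values lie strictly inside the strip. The obstacles are biharmonic (for instance constant or affine), or their bilaplacians have a strict sign that presses the plate against them. We prove that the dual equation is semismooth and regular, that Newton's method converges locally superlinearly, and that a damped version does so from every starting point. Neither strict complementarity nor any property of the contact set is assumed. The strip is in general not polyhedric, and the Newton matrix contains an explicit curvature term. Under a corresponding sign condition on the load, we also compute the directional derivative of the solution operator of the plate obstacle problem and prove that this operator is Newton differentiable. The main step is a Wiener-type theorem for points of degenerate contact.

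**AMS subject classifications.** 41A29, 49J40, 49M15, 65D07

## 1 Introduction

Best thin plate interpolation in a strip is the problem

$$
\begin{aligned}
&\text{minimize} && \|x\|^2:=\int_\Omega |D^2x|^2\,dt\\
&\text{subject to} && x(t_i)=y_i,\quad i=1,\dots,n,\\
&&& \varphi\le x\le\psi \text{ on }\Omega,\quad x\in X:=H_0^2(\Omega).
\end{aligned}\tag{1}
$$

Here $\Omega\subset\mathbb R^2$ is bounded and open, and the nodes $t_i\in\Omega$ are distinct. Throughout, $\varphi,\psi\in C(\overline\Omega)\cap C^4(\Omega)$ and

$$
\varphi<\psi\ \text{ on }\overline\Omega,\qquad \varphi<0<\psi\ \text{ on }\partial\Omega,\qquad \varphi(t_i)<y_i<\psi(t_i).\tag{2}
$$

The upper obstacle may be absent, and conditions on it are then ignored. Nonzero boundary data can be removed by subtracting their biharmonic extension. Thus nonnegative interpolation with positive boundary values is a special case.

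Put $C:=\{x\in X\mid\varphi\le x\le\psi\}$ and $Ax:=(x(t_1),\dots,x(t_n))$, and let $P_C$ be the projection onto $C$. The duality of Micchelli and Utreras [19] gives the solution of (1) as $P_C(A^*\lambda^*)$, where $\lambda^*\in\mathbb R^n$ solves

$$
F(\lambda):=AP_C(A^*\lambda)=y.\tag{3}
$$

On the numerical side, equation (3) is well understood for convex interpolation in one variable, where $C$ is the positive cone of $L^2$. Irvine, Marin and Smith [16] proposed a Newton method for that case. Dontchev, Qi and Qi [10, 11] proved its fast convergence using the theory of Kummer [18] and Qi and Sun [22]. In the survey [21], H.-D. Qi pointed out that the duality holds for general convex sets while the Newton theory does not. For interpolation in a strip, he asked about directional differentiability, generalized Jacobians, semismoothness and the form that Newton's method should take. His question concerns curves, for which piecewise linear obstacles lead to cubic splines with finitely many additional knots [2, 9]. We consider surfaces, where the problem goes back to Utreras [25]. No such finite description is available for surfaces, because the contact set is unknown and may contain points, curves and regions.

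On the theoretical side, evaluating $P_C$ means solving an obstacle problem of fourth order. For problems of second order the constraint set is polyhedric, and the projection is directionally differentiable by theorems of Mignot [20] and Haraux [15]. Christof and Wachsmuth [6, 7] proved Newton differentiability in that setting; see [3] for recent work on the parabolic problem. These results use truncation or comparison principles, which $H^2$ lacks. Rao and Sokołowski [24] recovered polyhedricity in $H_0^2$ under an additional condition on the support of the contact force. As we shall see, the polyhedric formula for the derivative is already false when the plate touches a paraboloid along a circle. To our knowledge, neither differentiability nor semismoothness has been established for (3) without hypotheses on the contact set.

Our hypothesis concerns the obstacles alone. It holds, for example, for all polynomials of degree at most three.

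**Assumption 1.1** *Each of the functions $\Delta^2\varphi$ and $-\Delta^2\psi$ is either identically zero or everywhere positive in $\Omega$.*

Consider the open set
$$\Lambda:=\{\lambda\mid \varphi(t_i)<F_i(\lambda)<\psi(t_i)\text{ for all }i\},$$
which contains every solution of (3). For $\lambda\in\Lambda$, let $Z$ be the contact set of $P_C(A^*\lambda)$, let $\mu\ge0$ be the contact force, and let $u\ge0$ be the gap between the plate and the obstacle it touches. These objects are defined in Section 2. The Newton matrix is the symmetric matrix $V(\lambda)$ given by

$$
d^TV(\lambda)d=\max\Big\{2d^TA\zeta-\|\zeta\|^2-\int\frac{|\nabla\zeta|^2}{\Delta u}\,d\mu\ \Big|\ \zeta\in X,\ \zeta=0\text{ on }Z\Big\}.\tag{4}
$$

In mechanical terms, the linearized plate is attached to the contact set by elastic hinges of stiffness $\mu/\Delta u$. We write $\partial F$ for Clarke's generalized Jacobian.

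**Theorem 1.2** *Suppose (2) and Assumption 1.1 hold.*

*(i) At every $\lambda\in\Lambda$, the map $F$ is semismooth and all elements of $\partial F(\lambda)$ are positive definite.*

*(ii) Equation (3) has a unique solution $\lambda^*$. From every starting point sufficiently close to it, the iteration*
$$
\lambda^{k+1}=\lambda^k-V_k^{-1}(F(\lambda^k)-y),\qquad V_k=V(\lambda^k)\ \text{ or }\ V_k\in\partial F(\lambda^k),\tag{5}
$$
*is well defined and converges Q-superlinearly to $\lambda^*$.*

*(iii) The damped method, Algorithm 4.5, converges to $\lambda^*$ from every starting point. It eventually takes full steps and converges Q-superlinearly.*

A step with the matrix (4) requires one projection and $n$ linear plate problems, which we assume are solved exactly. Theorem 1.2 follows from Theorems 4.2 and 4.3, which concern the projection itself and allow distributed loads.

Curvature terms like the one in (4) are known from semi-infinite programming, see Kawasaki [17] and Bonnans and Shapiro [4]. The difficulty here comes from degenerate contact points, where $\Delta u=0$. Finiteness of the curvature term says that $\nabla\zeta$ vanishes at $\mu$-almost every such point. To approximate $\zeta$ in $H^2$, we need this outside a set of zero capacity, which is a much stronger statement. Theorem 3.3 provides it. Its model is the Wiener criterion for relaxed Dirichlet problems of Dal Maso and Mosco [8], with the inequality $u\ge0$ taking over the role of the maximum principle.

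Section 2 collects regularity and stability properties of the plate. Section 3 studies the curvature term and splits admissible variations into a horizontal displacement and a part that vanishes near the contact. Section 4 analyzes Newton's method, and Section 5 lists the questions that remain.

## 2 The Plate in a Strip

Functions in $X$ are extended by zero, and $X$ embeds compactly in $C(\overline\Omega)$. We write $B_r(t)$ for an open disc, $B_r:=B_r(0)$, and $\alpha B$ for the concentric dilate of a disc $B$. The mean of $\xi$ over a set $B$ is $\xi_B$. The letter $c$ denotes positive constants.

A property holds *quasi-everywhere* (q.e.) if it fails only on a set of zero $H^1$-capacity. Countable sets have zero capacity. We use the following standard facts.

**(F1)** If $\xi\in H^1_{\rm loc}$, then for q.e. $t$ there is a number $\xi(t)$ such that the mean of $|\xi-\xi(t)|^4$ over $B_r(t)$ tends to zero with $r$. We always use these values. A sequence converging in $H^1$ has a subsequence converging q.e. [1, Chapters 2 and 6]. By Morrey's inequality, every $\zeta\in X$ is therefore differentiable q.e., with gradient $\nabla\zeta(t)$.

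**(F2)** The logarithmic potential $\int\ln(1/|t-s|)\,dm(s)$ of a finite measure $m\ge0$ with compact support is finite q.e. It nowhere exceeds its supremum over $\operatorname{supp}m$. If its restriction to $\operatorname{supp}m$ is continuous at a point, then the potential is continuous there [23, Chapter 3].

We also need Hedberg's spectral synthesis theorem in its multiplicative form.

**Theorem 2.1** [1, Theorem 9.1.3] *Let $G\subset\mathbb R^2$ be compact and let $\zeta\in H^2(\mathbb R^2)$ satisfy $\zeta=0$ on $G$ and $\nabla\zeta=0$ q.e. on $G$. Then there are $\theta_j\in C_c^\infty(\mathbb R^2\setminus G)$ with $0\le\theta_j\le1$ such that $\theta_j\to1$ pointwise off $G$ and $\theta_j\zeta\to\zeta$ in $H^2$.*

For $\ell\in X^*$, let $x(\ell)$ minimize $\frac12\|x\|^2-\ell(x)$ over $C$. It is the projection onto $C$ of the Riesz representative of $\ell$, so $x(\cdot)$ is nonexpansive. Let $L$ be the space of loads
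$$
\ell=\ell_\lambda+g,\qquad \ell_\lambda:=\sum_i\lambda_i\delta_{t_i},\quad g\in L^2(\Omega),\qquad\|\ell\|_L:=|\lambda|+\|g\|_{L^2}.
$$
This space embeds compactly and densely in $X^*$, and $F(\lambda)=Ax(\ell_\lambda)$.

Let $\ell\in L$ and $x=x(\ell)$. The sets $\{x=\varphi\}$ and $\{x=\psi\}$ are disjoint compact subsets of $\Omega$. Their union is the *contact set* $Z$. We call $\ell$ *admissible* if $Z$ contains no node. In that case we choose disjoint open neighborhoods of the two sets, whose union $U$ has compact closure in $\Omega\setminus\{t_1,\dots,t_n\}$. On these neighborhoods we put, respectively,
$$
(\sigma,u,f):=(1,\ x-\varphi,\ \Delta^2\varphi-g),\qquad(\sigma,u,f):=(-1,\ \psi-x,\ g-\Delta^2\psi).
$$
By optimality, the distribution $\Delta^2x-\ell$ vanishes off $Z$ and has the sign $\sigma$ on $U$. Hence there is a finite measure $\mu\ge0$ with

$$
\langle x,\zeta\rangle=\ell(\zeta)+\int\sigma\zeta\,d\mu\qquad(\zeta\in X),\tag{6}
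$$

$$
u\ge0,\qquad\Delta^2u=\mu-f\ \text{ in }U,\qquad S:=\operatorname{supp}\mu\subset Z=\{u=0\}.\tag{7}
$$

We write $v:=\Delta u$. For a disc $B$ of radius $r$ with closure in $U$, put
$$
\kappa(B):=r^{-4}\int_Bu\,dt+r\|f\|_{L^2(B)}.
$$

The regularity in the next lemma is due to Frehse [13, 14] and to Caffarelli and Friedman [5]. We give a proof along their lines because we need both the scale-invariant bounds and a formula from the proof.

**Lemma 2.2** *Let $\ell$ be admissible. Then $u\in C^2(U)\cap H^3_{\rm loc}(U)$, and $\mu$ vanishes on sets of zero capacity. There is an absolute constant $c$ such that, for every disc $B$ with closure in $U$ and every $\xi\in H_0^1(\frac12B)$,*
$$
\sup_{\frac12B}|D^2u|\le c\kappa(B),\qquad\int\xi^2d\mu\le c\kappa(B)\int|\nabla\xi|^2,\qquad\int\xi^2|D^3u|^2\le c\kappa(B)^2\int|\nabla\xi|^2.\tag{8}
$$

**Proof.** By scaling we take $B=B_2$, and we write $\kappa=\kappa(B)$. Choose $\chi\in C_c^\infty(B_2)$ with $\chi\ge0$ and $\chi=1$ on $B_{7/4}$. Testing (7) with $\chi$ gives $\int\chi\,d\mu\le c\kappa$.

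Let $\Gamma(z):=|z|^2\ln|z|/(8\pi)$ be the fundamental solution of $\Delta^2$, and write $u=\Gamma*(\chi\mu)+w$. Then $\Delta^2w=-f$ in $B_{7/4}$, so $\|w\|_{H^4(B_{3/2})}\le c\kappa$ by interior estimates. Differentiation gives

$$
D^2u=M-\tfrac12pI,\qquad p:=\frac1{2\pi}\ln\frac4{|\cdot|}*(\chi\mu),\qquad M:=N*(\chi\mu)+D^2w,\tag{9}
$$

where $N(z):=\big((1+2\ln4)I+2zz^T/|z|^2\big)/(8\pi)$. The kernel $N$ is bounded and has constant trace. Hence $|M|\le c\kappa$ on $\overline B_{3/2}$, and $v=\operatorname{tr}M-p$ is upper semicontinuous.

We have $v\ge0$ on $Z$, since otherwise $u$ would be strictly superharmonic near a minimum. Thus $p\le c\kappa$ on $S\cap\overline B_{3/2}$. Apply (F2) to the restriction of $\mu$ to $\overline B_{3/2}$, and estimate the remaining part of $p$ by its mass. This gives $0\le p\le c\kappa$ on $B_1$, and with it the first bound in (8). Since $B$ was arbitrary, $\mu$ has no atoms. By dominated convergence, $M$ is continuous.

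For $0<|z|\le4$ and $|h|\le1$ we have
$$|\nabla\Gamma(z+h)-\nabla\Gamma(z)|\le c|h|\,(1+|\ln|z||).$$
As $p$ is finite, dominated convergence shows that $\nabla u$ is differentiable at every point of $B_1$, with derivative (9). No point of $S$ is isolated in $S$, and $\nabla u=0$ on $S$. Therefore $D^2u$ is singular on $S$. It is also positive semidefinite there, so

$$
p=2\lambda_{\min}(M)\quad\text{on }S\cap B_1.\tag{10}
$$

By (F2), $p$ is continuous in $B_1$. Hence $u\in C^2$.

Let $\xi\in C_c^\infty(B_1)$. Caccioppoli's inequality for the nonnegative subharmonic function $\sup_{B_1}p-p$ gives $\int\xi^2|\nabla p|^2\le c\kappa^2\int|\nabla\xi|^2$. The second bound in (8) follows from $\int\xi^2d\mu=2\int\xi\nabla\xi\cdot\nabla p$. Since $\nabla v=\nabla\Delta w-\nabla p$ and $\|\nabla\Delta w\|_{L^4(B_1)}\le c\kappa$, we also get $\int\xi^2|\nabla v|^2\le c\kappa^2\int|\nabla\xi|^2$. Thus $u\in H^3_{\rm loc}$. Two integrations by parts give
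$$
\int\xi^2|D^3u|^2\le c\int\xi^2|\nabla v|^2+c\int|\nabla\xi|^2|D^2u|^2,
$$
which proves the third bound. The second bound shows that $\mu$ vanishes on sets of zero capacity. Both bounds extend to $H_0^1$ by (F1). $\square$

Suppose that $\ell_k\to\ell$ in $L$ and that $\ell$ is admissible. Then $x(\ell_k)\to x(\ell)$ uniformly. Hence $\ell_k$ is eventually admissible, the same $U$ and $\sigma$ can be used, and the contact sets $Z_k$ accumulate only on $Z$. The index $k$ will always mark the objects belonging to $\ell_k$.

**Lemma 2.3** *In this situation, $u_k\to u$ in $H^3_{\rm loc}(U)$, and $\mu_k\to\mu$ and $v_k\mu_k\to v\mu$ weakly as measures. Moreover, $D^2u_k\preceq D^2u+o(1)I$ uniformly on compact subsets of $U$. If $\zeta_k\rightharpoonup\zeta$ in $X$ and $Y\in C_c^\infty(U)^2$, then*
$$
\int Y\cdot\nabla\zeta_k\,d\mu_k\to\int Y\cdot\nabla\zeta\,d\mu.\tag{11}
$$

**Proof.** Equation (7) gives $\mu_k\to\mu$. We use the notation of the preceding proof. Interior estimates give $w_k\to w$ in $H^4(B_{3/2})$. The kernel $N$ is bounded and continuous off the origin, and $\mu$ has no atoms. Hence $M_k\to M$ uniformly on $\overline B_1$. By (10), $p_k\mu_k\to p\mu$ and $v_k\mu_k\to v\mu$ in $B_1$.

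Lower semicontinuity of the logarithmic kernel gives $\liminf p_k(s_k)\ge p(s)$ whenever $s_k\to s$. As $p$ is continuous, $p_k\ge p-o(1)$ locally uniformly. With (9), this proves the bound on $D^2u_k$.

The functions $p_k$ are bounded in $H^1_{\rm loc}(B_1)$, so they converge to $p$ weakly in that space and strongly in $L^2_{\rm loc}$. For $\theta\in C_c^\infty(B_1)$,
$$
\int\theta|\nabla p_k|^2=\tfrac12\int p_k^2\Delta\theta+\int\theta p_k\,d\mu_k\ \longrightarrow\ \int\theta|\nabla p|^2.
$$
Thus $p_k\to p$ and $v_k\to v$ strongly in $H^1_{\rm loc}$, and $u_k\to u$ in $H^3_{\rm loc}$. In particular $\mu_k=\Delta v_k+f_k$ converges strongly in $H^{-1}_{\rm loc}$, which gives (11). $\square$

## 3 The Curvature Form

### 3.1 Basic Properties

Let $\ell$ be admissible. With the conventions $0/0=0$ and $b/0=\infty$ for $b>0$, define
$$
Q(\zeta):=\int\frac{|\nabla\zeta|^2}{v}\,d\mu\qquad(\zeta\in X).\tag{12}
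$$
By (8), $\nabla\zeta\in L^2(\mu)^2$. Approximating $\nabla\zeta/(v+\epsilon)$ in that space by smooth fields and letting $\epsilon\downarrow0$, we find
$$
Q(\zeta)=\sup_{Y\in C_c^\infty(U)^2}\int\big(2Y\cdot\nabla\zeta-v|Y|^2\big)\,d\mu.\tag{13}
$$
In particular $Q$ is lower semicontinuous on $X$. We write $Q(\cdot,\cdot)$ for the associated bilinear form.

Let $\mathcal G(\ell)$ be the family of compact sets $G$ with $S\subset G\subset Z$. For such $G$,
$$
H(G):=\{\zeta\in X\mid\zeta=0\text{ on }G,\ Q(\zeta)<\infty\}
$$
is a Hilbert space with the inner product $a(\eta,\zeta):=\langle\eta,\zeta\rangle+Q(\eta,\zeta)$.

**Lemma 3.1** *Let $\ell$ be admissible.*

*(a) If $\zeta\in X$ vanishes on $G\in\mathcal G(\ell)$, then $D^2u\,\nabla\zeta=v\nabla\zeta$ q.e. on $G$.*

*(b) If $Y\in C_c^\infty(U)^2$, then $Y\cdot\nabla u\in H(Z)$ and*
$$
Q(\zeta,Y\cdot\nabla u)=\int Y\cdot\nabla\zeta\,d\mu\qquad(\zeta\in H(S)).\tag{14}
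$$

*(c) If $\ell_k\to\ell$ in $L$ and $\zeta_k\rightharpoonup\zeta$ in $X$, then $Q(\zeta)\le\liminf Q_k(\zeta_k)$.*

**Proof.** (a) The isolated points of $G$ form a countable set. Let $t$ be any other point of $G$ at which $\zeta$ is differentiable, and let $e$ be a limit of vectors $(s-t)/|s-t|$ as $s\to t$ in $G$. Then $D^2u(t)e=0$ and $\nabla\zeta(t)\cdot e=0$. On the line orthogonal to $e$, the matrix $D^2u(t)$ acts as multiplication by its trace.

(b) Lemma 2.2 gives $Y\cdot\nabla u\in X$. On $Z$ this function vanishes, its gradient is $D^2u\,Y$, and $|D^2u\,Y|\le v|Y|$. So it belongs to $H(Z)$. Formula (14) follows from (a), because $\nabla\zeta=0$ $\mu$-a.e. on $\{v=0\}$.

(c) Combine (13) with Lemma 2.3. $\square$

### 3.2 Degenerate Contact

Put
$$
Z_0:=\{t\in Z\mid v(t)=0\},\qquad O:=(\operatorname{int}Z)\setminus S.
$$
The compact set $Z_0$ consists of the degenerate contact points. On the open set $O$ the plate lies on an obstacle without exerting any force.

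**Definition 3.2** *An admissible load is called pressing if every point of $Z_0$ has a neighborhood in which either $f=0$ a.e., or $f$ lies a.e. between two positive constants.*

Under Assumption 1.1, $\ell_\lambda$ is pressing for every $\lambda\in\Lambda$.

**Theorem 3.3** *Let $\ell$ be pressing, and let $\zeta\in X$ satisfy $Q(\zeta)<\infty$. Then $\nabla\zeta=0$ q.e. on $Z_0\setminus O$.*

**Proof.** Let $\xi$ be a component of $\nabla\zeta$. The measure
$$
\mathcal E:=|\nabla\xi|^2\,dt+\xi^2v^{-1}\,d\mu
$$
is finite. By (F1) and (F2), q.e. point $t$ satisfies
$$
\xi_{B_r(t)}\to\xi(t)\quad(r\to0),\qquad\int_0^1\mathcal E(B_r(t))\,\frac{dr}r<\infty.
$$
Suppose that such a point lies in $Z_0$ and that $\xi(t)\ne0$. We must show that $t\in O$. We may assume $t=0$ and $\xi(0)=1$.

*Step 1: a bound for the contact force.* For every disc $D$ with closure in $U$,
$$
(\xi_D)^2\,\mu(\tfrac18D)\le c\,\kappa(\tfrac12D)\,\mathcal E(D).\tag{15}
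$$
Indeed, the left side is at most
$$2\int_{\frac18D}\xi^2d\mu+2\int_{\frac18D}(\xi-\xi_D)^2d\mu.$$
For the first integral we use $v\le c\kappa(\frac12D)$, which holds by (8). For the second we multiply $\xi-\xi_D$ by a cut-off function supported in $\frac14D$, and apply the second bound in (8) and Poincaré's inequality.

*Step 2: vanishing to infinite order.* Let $\bar u(r)$ and $\bar v(r)$ be the means of $u$ and $v$ over $\partial B_r$. Put
$$
W(r):=\frac1{2\pi}\int_0^r\mu(B_s)\,\frac{ds}s,
$$
which is finite because the potential $p$ is. Since $u(0)=v(0)=0$,
$$
\bar u(r)=\int_0^rs\ln\frac rs\ \bar v(s)\,ds,\qquad\bar v(r)=W(r)-\frac1{2\pi}\int_0^r\Big(\int_{B_s}f\Big)\frac{ds}s.
$$
Because $\ell$ is pressing, there is $f_0\ge0$ with $f_0\le f\le cf_0$ near the origin. For small $r$ it follows that
$$
0\le\bar u(r)\le\tfrac14r^2W(r)-\tfrac1{64}f_0r^4,\qquad\text{and hence}\qquad\kappa(B_r)\le cW(r).\tag{16}
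$$
Now (15) with $D=B_{8r}$ gives $\mu(B_r)\le cW(4r)\,\mathcal E(B_{8r})$. Integrating,
$$
W(r)\le cW(4r)\int_0^r\mathcal E(B_{8s})\,\frac{ds}s.
$$
The last integral tends to zero with $r$. Therefore $r^{-m}W(r)\to0$ for every $m$. By (16), $f_0=0$, so $f=0$ near the origin. Also by (16), $r^{-m}\int_{B_r}u\to0$ for every $m$.

*Step 3: choice of a circle.* We claim that for every small $\rho$ there is $R\in(\rho,2\rho)$ such that
$$
\xi_D\ge\tfrac12\quad\text{for all discs }D=B_{R-|t|}(t),\quad t\in B_R.\tag{17}
$$
Put $\beta:=\int_{B_{2\rho}}|\nabla\xi|^2$. Consider the image under $t\mapsto|t|$ of the measure $|\nabla\xi|^2dt$ on $B_{2\rho}$. The weak type $(1,1)$ inequality for its maximal function yields $R\in(\rho,2\rho)$ with
$$
\int_{\{R-s<|t|<R\}}|\nabla\xi|^2\le c\beta s/\rho\qquad\text{for all }s>0.
$$
A disc $D$ as in (17) touches $\partial B_R$ from inside. Keep the point of tangency fixed and double the radius repeatedly, ending with $B_R$ itself. This gives a chain of nested discs whose consecutive radii have ratio at most two. A disc of radius $s$ in the chain lies in $\{R-2s<|t|<R\}$. By Poincaré's inequality, its mean differs from that of its predecessor by at most $c(\beta s/\rho)^{1/2}$. Summing over the chain gives $|\xi_D-\xi_{B_R}|\le c\beta^{1/2}$. As $\rho\to0$ we have $\beta\to0$ and $\xi_{B_R}\to1$, which proves (17).

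*Step 4: a doubling inequality.* By Vitali's lemma, choose discs $D_j$ from (17), with radii $r_j$, such that the discs $\frac1{40}D_j$ are disjoint and the discs $\frac18D_j$ cover $B_R$. If $t\in\frac12D_j$, then $r_j$ is comparable to $R-|t|$. Hence the discs $\frac12D_j$ have bounded overlap. Since $f=0$, (15) and (17) give
$$
\int_{B_R}(R-|t|)^4\,d\mu\le c\sum_jr_j^4\,\mu(\tfrac18D_j)\le c\,\mathcal E(B_R)\int_{B_R}u.
$$

Fix a function $\chi\ge0$ that is smooth in $B_1$, equals $(\ln|t|)^4$ for $\frac14\le|t|\le1$, and vanishes outside $B_1$. Then $\chi\in C^{3,1}(\mathbb R^2)$ and $\chi\le c(1-|t|)^4$. With $s=\ln(1/|t|)$,
$$
\Delta^2\chi=|t|^{-4}(24+96s+48s^2)\ge24\qquad\text{for }\tfrac14<|t|<1.
$$
Testing $\Delta^2u=\mu$ with $R^4\chi(\cdot/R)$, we obtain
$$
24\int_{B_R}u\le c\int_{B_{R/4}}u+c\,\mathcal E(B_R)\int_{B_R}u.
$$
For small $\rho$ the last term can be absorbed into the left side. Thus
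$$
\int_{B_\rho}u\le c\int_{B_{\rho/2}}u
$$
for all small $\rho$, with $c$ independent of $\rho$. Iterating, $\int_{B_\rho}u\le c^j\int_{B_{2^{-j}\rho}}u$, and the right side tends to zero by Step 2. So $u=0$ near the origin, and $\mu=\Delta^2u=0$ there. Hence $0\in O$. $\square$

### 3.3 Splitting

We first show that gradients of the form $D^2u\,Y$ can be prescribed on $Z$ for fields $Y$ that are only in $H^1$. Fix $\omega\in C_c^\infty(U)$ with $0\le\omega\le1$ and $\omega=1$ near $Z$.

**Lemma 3.4** *Let $\ell$ be admissible. There is a bounded linear map $T:H^1(\mathbb R^2)^2\to X$ such that $TY=0$ on $Z$ and $\nabla(TY)=D^2u\,Y$ q.e. on $Z$.*

**Proof.** We may assume $Z\ne\emptyset$. Put $\delta:=\operatorname{dist}(\cdot,Z)$. Take a Whitney decomposition of $\mathbb R^2\setminus Z$ into squares $P_j$, with the usual partition of unity $\chi_j$. For $Y\in C_c^\infty(\mathbb R^2)^2$, define
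$$
\widetilde Y:=\sum_j\chi_jY_{P_j}\ \text{ off }Z,\qquad\widetilde Y:=Y\ \text{ on }Z,\qquad TY:=\omega\widetilde Y\cdot\nabla u.
$$
The field $\widetilde Y$ is Lipschitz, $|\widetilde Y-Y|\le c_Y\delta$, and $\nabla\widetilde Y=\nabla Y$ a.e. on $Z$. Poincaré's inequality on neighboring squares gives
$$
\|\widetilde Y\|_{H^1}^2+\int_{\mathbb R^2\setminus Z}\delta^2|D^2\widetilde Y|^2\le c\|Y\|_{H^1}^2.
$$
On the support of $\omega$ we have $|\nabla u|\le c\delta$ and $|D^2u|\le c$. By (8) and a partition of unity, $\int|\omega\widetilde Y|^2|D^3u|^2\le c\|Y\|_{H^1}^2$. The product rule therefore gives
$$\|D^2(TY)\|_{L^2(\Omega\setminus Z)}\le c\|Y\|_{H^1}.$$

The function $w:=TY-\omega Y\cdot\nabla u$ satisfies $|w|\le c_Y\delta^2$ and $|\nabla w|\le c_Y\delta$. Multiply it by standard cut-off functions that vanish where $\delta<\epsilon$ and equal one where $\delta>2\epsilon$. The products stay bounded in $X$ as $\epsilon\to0$. Hence $w\in X$, and $w$ and $\nabla w$ vanish on $Z$. So $TY$ belongs to $X$ and has the required values and gradient on $Z$. Since $TY=0$ on $Z$, its Hessian vanishes a.e. there, and $\|TY\|\le c\|Y\|_{H^1}$. Now extend $T$ by continuity and use (F1). $\square$

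The next result replaces polyhedricity. The function $Y\cdot\nabla u$ in it is the first variation of the gap under a horizontal displacement along $Y$.

**Proposition 3.5** *Let $\ell$ be pressing, $G\in\mathcal G(\ell)$ and $\zeta\in H(G)$. Suppose that $\nabla\zeta=0$ q.e. on $G\cap O$, which is no restriction when $G=S$. Then $\zeta$ is a limit in $H(G)$ of functions*
$$
Y\cdot\nabla u+\zeta',
$$
*where $Y\in C_c^\infty(U)^2$, the function $\zeta'\in X$ vanishes near $G$, and $\zeta'=\theta\zeta$ on $Z$ for some function $\theta$ with values in $[0,1]$.*

**Proof.** By Theorem 3.3 and the hypothesis, $\nabla\zeta=0$ q.e. on the compact set $G\cap Z_0$. Take the functions $\theta_j$ of Theorem 2.1 for this set. Since $\zeta=0$ on $S$,
$$
Q(\zeta-\theta_j\zeta)=\int_{\{v>0\}}(1-\theta_j)^2\frac{|\nabla\zeta|^2}v\,d\mu\to0
$$
by dominated convergence. Hence $\theta_j\zeta\to\zeta$ in $H(G)$, and we may assume that $\zeta$ vanishes near $G\cap Z_0$.

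Then $v\ge\epsilon$ on $G\cap\operatorname{supp}\zeta$ for some $\epsilon>0$. Put
$$Y:=\frac{\omega\nabla\zeta}{\max\{v,\epsilon\}}.$$
The last bound in (8) shows that $Y\in H^1$. Lemma 3.1(a) gives $D^2u\,Y=\nabla\zeta$ q.e. on $G$. Let $Y_j\in C_c^\infty(U)^2$ be mollifications of $Y$, and set
$$
w_j:=\zeta-Y_j\cdot\nabla u-T(Y-Y_j).
$$
Then $w_j=\zeta$ on $Z$ and $\nabla w_j=0$ q.e. on $G$. By Theorem 2.1, we can multiply $w_j$ by a function with values in $[0,1]$ to obtain $\zeta_j'$ vanishing near $G$, with $\|\zeta_j'-w_j\|\le1/j$. The remainder $z_j:=\zeta-Y_j\cdot\nabla u-\zeta_j'$ satisfies
$$
\|z_j\|\le\|T(Y-Y_j)\|+1/j,\qquad Q(z_j)\le\int v|Y-Y_j|^2\,d\mu.
$$
Both bounds tend to zero, by Lemma 3.4 and (8). $\square$

## 4 Newton's Method and Its Convergence

### 4.1 The Newton Matrix

Let $\ell$ be admissible, $G\in\mathcal G(\ell)$ and $d\in X^*$. Define $J(\ell,G)d$ as the unique solution $\eta$ of the linear problem
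$$
\eta\in H(G),\qquad a(\eta,\zeta)=d(\zeta)\quad\text{for all }\zeta\in H(G).\tag{18}
$$
For $\lambda\in\Lambda$ and $d\in\mathbb R^n$, put
$$V(\lambda,G)d:=AJ(\ell_\lambda,G)\ell_d.$$
This matrix is symmetric, and $d^TV(\lambda,G)d$ is the maximum of $2d^TA\zeta-a(\zeta,\zeta)$ over $H(G)$. Thus $V(\lambda,Z)$ is the matrix $V(\lambda)$ of (4). Our analysis permits any choice of $G$, so contact points outside the support of the force may be treated as active or inactive.

**Illustration.** Let $\Omega=B_1$, with a single node at the origin and no upper obstacle. Put $s:=|t|^2$ and $\Sigma:=\partial B_{1/2}$. Let $w\in X$ be the function whose bilaplacian is arc length on $\Sigma$. It is a $C^2$ function of $s\in[0,1]$. For small $m>0$,
$$
x:=1-s+s\ln s+mw
$$
has a positive second derivative with respect to $s$. Let $\varphi$ be its tangent, as a function of $s$, at $s=\frac14$. Then $\varphi$ is a paraboloid, and $x=x(\ell_\lambda)$ for $\lambda=16\pi$. We have $S=Z=\Sigma$, and $v$ is a positive constant on $\Sigma$. Hence
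$$
Q(\zeta)=\frac mv\int_\Sigma|\nabla\zeta|^2.
$$

The function $\eta:=J(\ell_\lambda,\Sigma)\delta_0$ has $Q(\eta)>0$. Otherwise it would be the clamped Green function of $B_{1/2}$, extended by zero. Then (18) and Green's formula would force its Laplacian to vanish on the inner side of $\Sigma$, where it equals $1/(4\pi)$.

Consequently, omitting $Q$ from (4) strictly increases $V(\lambda)$, and clamping the plate along $\Sigma$ strictly decreases it. Theorem 4.2 below gives $F'(\lambda)=V(\lambda)$. So neither of these two active set linearizations is the derivative of $F$. The first is the one that polyhedricity would predict.

### 4.2 Directional Differentiability

For $d\in X^*$, consider the problem
$$
\min\Big\{\tfrac12\|h\|^2+\tfrac12Q(h)-d(h)\ \Big|\ h\in H(S),\ \sigma h\ge0\text{ on }Z\Big\}.\tag{19}
$$
It has a unique solution, which is a nonexpansive function of $d$. Convergence of compact sets will mean Hausdorff convergence, with the empty set as an isolated point. Every sequence of compact subsets of $\overline\Omega$ has a convergent subsequence.

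**Lemma 4.1** *Let $\ell$ be pressing and $\ell_k=\ell+\tau_kd_k$, where $0<\tau_k\to0$, the $d_k$ are bounded in $L$, and $d_k\to d$ in $X^*$. Suppose that $G_k\in\mathcal G(\ell_k)$ converges to $G$. Then $G\in\mathcal G(\ell)$, and*
$$
h_k:=\frac{x(\ell_k)-x(\ell)}{\tau_k}
$$
*converges strongly in $X$ to the solution $h$ of (19). Moreover, $h=J(\ell,G)d$.*

**Proof.** We have $G\subset Z$, and $S\subset G$ because $\mu_k\to\mu$. The sequence $h_k$ is bounded. Since the claimed limit is unique, we may pass to a subsequence and assume that $h_k\to h$ weakly in $X$ and uniformly.

On $U$ we have $\sigma h_k=(u_k-u)/\tau_k$. This is nonnegative on $Z$ and nonpositive on $G_k$. Hence $\sigma h\ge0$ on $Z$ and $h=0$ on $G$. By (6),
$$
\langle h_k,\zeta\rangle-d_k(\zeta)=\frac1{\tau_k}\int\sigma\zeta\,d(\mu_k-\mu)\qquad(\zeta\in X).\tag{20}
$$
Taking $\zeta=h_k$ gives
$$
\|h_k\|^2+\frac1{\tau_k^2}\int u\,d\mu_k+\frac1{\tau_k^2}\int u_k\,d\mu=d_k(h_k).\tag{21}
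$$

We first bound the two integrals from below. Fix $\epsilon>0$. On $Z$ we have $\nabla u=0$ and $0\preceq D^2u\preceq vI$. So if $t$ is close enough to $Z$, then $v(t)+\epsilon\ge\epsilon/2$, and $D^2u\preceq(v(t)+\epsilon)I$ on the segment from $t$ to $t-\nabla u(t)/(v(t)+\epsilon)$. Since $u\ge0$ at the end of this segment, Taylor's formula gives
$$2u(t)\ge\frac{|\nabla u(t)|^2}{v(t)+\epsilon}.$$
For large $k$ this applies on $S_k$, where $|\nabla u|=\tau_k|\nabla h_k|$. Hence, for every $Y\in C_c^\infty(U)^2$,
$$
\frac2{\tau_k^2}\int u\,d\mu_k\ge\int\big(2Y\cdot\nabla h_k-(v+\epsilon)|Y|^2\big)\,d\mu_k.
$$
By Lemma 2.3, $u_k\to u$ in $C^1_{\rm loc}$ and $D^2u_k\preceq D^2u+o(1)I$. The same argument therefore applies to $u_k$ at the points of $S$. It gives the last inequality with $u_k$ and $\mu$ in place of $u$ and $\mu_k$.

Now let $k\to\infty$, using (11), and then let $\epsilon\to0$. By (13), each of the two integral terms in (21) has lower limit at least $\frac12Q(h)$. Thus
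$$
\limsup\|h_k\|^2+Q(h)\le d(h).\tag{22}
$$
In particular $h\in H(G)$.

Consider the continuous linear functional $\mathcal R(\zeta):=a(h,\zeta)-d(\zeta)$ on $H(S)$. For $\zeta=Y\cdot\nabla u$, the right side of (20) equals $-\int Y\cdot\nabla h_k\,d\mu_k$, because $\nabla u=0$ on $S$ and $\nabla u_k=0$ on $S_k$. By (11) and (14),
$$
\mathcal R(Y\cdot\nabla u)=0.
$$
If $\zeta'\in X$ vanishes near $S$, then (20) gives
$$\mathcal R(\zeta')=\lim_k\frac1{\tau_k}\int\sigma\zeta'\,d\mu_k.$$
Applied to cut-off functions, this shows that the measures $\mu_k/\tau_k$ are bounded on compact subsets of $U\setminus S$. If in addition $\sigma\zeta'\ge0$ on $G$, then $\sigma\zeta'\ge-o(1)$ uniformly on $S_k$. Hence $\mathcal R(\zeta')\ge0$.

Proposition 3.5, applied with the set $S$, now gives
$$
\mathcal R(\zeta)\ge0\qquad\text{for all }\zeta\in H(S)\text{ with }\sigma\zeta\ge0\text{ on }G.
$$
So $\mathcal R$ vanishes on $H(G)$, which means that $h=J(\ell,G)d$. Moreover, $\mathcal R(h)=0$ and $\mathcal R\ge0$ on the feasible cone of (19), so $h$ solves (19). Finally, $d(h)=\|h\|^2+Q(h)$, and (22) gives strong convergence. $\square$

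**Theorem 4.2** *Let $\ell$ be pressing. For every $d\in X^*$, the limit*
$$
x'(\ell;d):=\lim_{\tau\downarrow0}\frac{x(\ell+\tau d)-x(\ell)}\tau
$$
*exists in the norm of $X$ and is the solution of (19). If $d\in L$, then $x'(\ell;d)=J(\ell,G)d$ for some $G\in\mathcal G(\ell)$.*

**Proof.** Let $d\in L$. Every sequence $\tau_k\downarrow0$ has a subsequence along which the contact sets of $\ell+\tau_kd$ converge. Lemma 4.1 then proves both claims. The difference quotients and the solution of (19) are nonexpansive in $d$, and $L$ is dense in $X^*$. So the first claim extends to all $d\in X^*$. $\square$

### 4.3 Semismoothness and Regularity

Newton's method linearizes at the current iterate, whose contact set and curvature form may be very different from those of the solution. The next theorem shows that this does no harm.

**Theorem 4.3** *Let $\ell$ be pressing. As $\ell'\to\ell$ in $L$,*
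$$
\sup_{G\in\mathcal G(\ell')}\big\|x(\ell')-x(\ell)-J(\ell',G)(\ell'-\ell)\big\|=o(\|\ell'-\ell\|_L).\tag{23}
$$
*The loads $\ell'$ need not be pressing.*

**Proof.** Let $\ell_k=\ell+\tau_kd_k$ with $0<\tau_k\to0$ and $\|d_k\|_L=1$, and let $G_k\in\mathcal G(\ell_k)$. Define $h_k$ as in Lemma 4.1, and put $\eta_k:=J(\ell_k,G_k)d_k$. It suffices to show that $h_k-\eta_k\to0$ along a subsequence.

The identity
$$
\|\eta_k\|^2+Q_k(\eta_k)=d_k(\eta_k)
$$
shows that $\eta_k$ is bounded. We may therefore assume that $d_k\to d$ in $X^*$, that $G_k\to G$, and that $\eta_k\rightharpoonup\eta$. By Lemma 4.1, $h_k\to h=J(\ell,G)d$. Uniform convergence gives $\eta=0$ on $G$, and Lemma 3.1(c) gives
$$
a(\eta,\eta)\le\limsup\|\eta_k\|^2+Q(\eta)\le d(\eta).\tag{24}
$$
In particular $\eta\in H(G)$.

We claim that $a(\eta,\zeta)=d(\zeta)$ for both kinds of functions in Proposition 3.5. If $\zeta$ vanishes near $G$, then it vanishes near $G_k$ for large $k$. Then $\langle\eta_k,\zeta\rangle=d_k(\zeta)$, and we pass to the limit. If $\zeta=Y\cdot\nabla u$, we test the equation for $\eta_k$ with $Y\cdot\nabla u_k$. By Lemma 3.1(b) for $\ell_k$,
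$$
\langle\eta_k,Y\cdot\nabla u_k\rangle+\int Y\cdot\nabla\eta_k\,d\mu_k=d_k(Y\cdot\nabla u_k).
$$
Lemma 2.3 shows that $Y\cdot\nabla u_k\to Y\cdot\nabla u$ strongly in $X$. With (11) and (14), the claim follows.

At each point of $G\cap\operatorname{int}Z$, the function $\sigma h$ has a local minimum. Hence $\nabla h=0$ q.e. on $G\cap O$, and Proposition 3.5 applies to $h$. It gives $a(\eta,h)=d(h)$. Since $h=J(\ell,G)d$, we also have $a(h,h)=d(h)$ and $a(h,\eta)=d(\eta)$. Together with (24),
$$
a(h-\eta,h-\eta)\le d(h)-d(\eta)-d(h)+d(\eta)=0.
$$
So $\eta=h$. Equality then holds throughout (24), and $\eta_k\to h$ strongly. $\square$

Recall that a locally Lipschitz map $F$ is *semismooth* at $\lambda$ if it is directionally differentiable there and
$$
F(\lambda')-F(\lambda)-V(\lambda'-\lambda)=o(|\lambda'-\lambda|)\tag{25}
$$
as $\lambda'\to\lambda$, uniformly in $V\in\partial F(\lambda')$.

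**Proof of Theorem 1.2(i) and (ii).** Fix $\lambda\in\Lambda$. The map $F$ is Lipschitz, and it is directionally differentiable on $\Lambda$ by Theorem 4.2. By Theorem 4.3, (25) holds uniformly for the matrices $V(\lambda',G)$.

Choose $b_1,\dots,b_n\in C_c^\infty(\Omega\setminus\overline U)$ with $b_j(t_i)=\delta_{ij}$. For $\lambda'$ near $\lambda$, these functions lie in every space $H(G)$ belonging to $\lambda'$, and the curvature form vanishes on their span. Insert a small fixed multiple of $\sum_jd_jb_j$ in the maximum that describes $V(\lambda',G)$. This gives $c_0>0$, independent of $\lambda'$ and $G$, such that
$$
c_0|d|^2\le d^TV(\lambda',G)d\le\|A\|^2|d|^2.\tag{26}
$$

Suppose that $F$ is differentiable at $\lambda'$. By Theorem 4.2, for each $d$ there is a set $G$ with $F'(\lambda')d=V(\lambda',G)d$. Hence (25) and (26) also hold for the matrices $F'(\lambda')$. Both estimates are preserved under limits and convex combinations, so they hold for all elements of $\partial F(\lambda')$. This proves (i).

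The dual function
$$
\Theta(\lambda):=\max_{x\in C}\Big\{\lambda^T(Ax-y)-\tfrac12\|x\|^2\Big\}
$$
is convex, with gradient $F-y$. By (2), we can glue constants with a partition of unity to obtain a function in $C_c^\infty(\Omega)$ that interpolates the data and lies strictly between the obstacles. Thus $y\in\operatorname{int}AC$. It follows that $\Theta$ is coercive, so (3) has a solution $\lambda^*$, which lies in $\Lambda$.

The solution set is convex, and $d^TF'(\lambda^*;d)\ge c_0|d|^2$ by Theorem 4.2 and (26). So the solution is unique. Finally, (25) and (26) at $\lambda^*$ give
$$
|\lambda^{k+1}-\lambda^*|\le c_0^{-1}\big|F(\lambda^k)-F(\lambda^*)-V_k(\lambda^k-\lambda^*)\big|=o(|\lambda^k-\lambda^*|),
$$
which proves (ii). $\square$

The surfaces $P_C(A^*\lambda^k)$ lie in the strip. Their distance in $X$ from the best interpolant is at most $\|A\|\,|\lambda^k-\lambda^*|$.

**Remark 4.4** Clamping serves to keep the contact set away from $\partial\Omega$. For a plate with free edges, let $\Omega$ be a connected Lipschitz domain and suppose that the nodes are not collinear. Take $X=H^2(\Omega)$ with $\|x\|^2=\int|D^2x|^2+|Ax|^2$; the added term is constant on the feasible set. Call a load admissible if its contact set avoids both the nodes and $\partial\Omega$. Then (6) and (7) are unchanged, and so are the proofs, with Theorem 2.1 applied to $\omega\zeta$. Under Assumption 1.1, Theorem 1.2(ii) therefore holds for the free plate whenever the best interpolant touches neither obstacle on $\partial\Omega$.

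### 4.4 Globalization

We use the damping scheme of [11] and [21, Algorithm 4.17] with the matrix (4).

**Algorithm 4.5** *Fix $\lambda^0\in\mathbb R^n$, $\rho\in(0,1)$ and $\gamma\in(0,\frac12)$. For $k=0,1,\dots$:*

*(S.1) Compute $\epsilon_k:=|F(\lambda^k)-y|$, and stop if it is zero.*

*(S.2) Put $V_k:=V(\lambda^k)$ if $\lambda^k\in\Lambda$, and $V_k:=0$ otherwise. Solve $(V_k+\epsilon_kI)s^k=y-F(\lambda^k)$.*

*(S.3) Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ for which*
$$
\Theta(\lambda^k+\alpha_ks^k)\le\Theta(\lambda^k)+\gamma\alpha_k\nabla\Theta(\lambda^k)^Ts^k,
$$
*and put $\lambda^{k+1}:=\lambda^k+\alpha_ks^k$.*

Given the preceding results, the remaining argument is standard; compare [11, 12].

**Proof of Theorem 1.2(iii).** Suppose that the algorithm does not stop. The iterates stay in a compact level set of $\Theta$, so the $\epsilon_k$ are bounded. Fix $\epsilon>0$. Whenever $\epsilon_k\ge\epsilon$, the eigenvalues of $V_k+\epsilon_kI$ lie in a fixed compact subset of $(0,\infty)$. Since $\nabla\Theta$ is Lipschitz, (S.3) then lowers $\Theta$ by at least a fixed positive amount. This can happen only finitely often. Thus $\epsilon_k\to0$ and $\lambda^k\to\lambda^*$.

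Put $e^k:=\lambda^k-\lambda^*$ and $q_k:=(e^k)^TF'(\lambda^*;e^k)\ge c_0|e^k|^2$. By (25) and (26), $s^k=-e^k+o(|e^k|)$. Because $F$ is Lipschitz and directionally differentiable,
$$F(\lambda^*+e)-y=F'(\lambda^*;e)+o(|e|).$$
Integration along rays from $\lambda^*$ gives
$$
\Theta(\lambda^k+s^k)-\Theta(\lambda^k)=-\tfrac12q_k+o(|e^k|^2),\qquad\nabla\Theta(\lambda^k)^Ts^k=-q_k+o(|e^k|^2).
$$
As $\gamma<\frac12$, we have $\alpha_k=1$ for all large $k$. Hence $e^{k+1}=o(|e^k|)$. $\square$

## 5 Open Problems

We have proved superlinear convergence, but no order of convergence. Theorems 2.1 and 3.3 are qualitative. Whether (5) converges quadratically for all data, as the method for convex interpolation does [11], appears to depend on quantitative information about the free boundary.

The sign condition enters only through (16). For arbitrary $C^4$ obstacles, Theorems 4.2 and 4.3 still apply at every admissible load without degenerate contact, since such a load is pressing by definition. We have not treated degenerate contact at which $f$ is negative or changes sign. Nor have we treated obstacles that are piecewise linear on a triangulation, or contact at the edge of a free plate.

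Finally, the proofs are planar. They use the boundedness of the kernel $N$ in (9) and the choice of a circle in Step 3 of Theorem 3.3. Problem (1) also makes sense in three variables, where a set of small capacity can meet every sphere about a point. An analogue of Theorem 3.3 there would need a different argument.
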